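# Limits of Task Adaptation from Skill Metrics: Condorcet Cycles, a Sharp Threshold, and Optimal Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised skill discovery selects skills by maximizing a score computed from the skills' own state distributions. Yang et al. (2024) proposed several such scores and related them to downstream adaptation cost. We determine how well *any* such score can do against the best set of $k$ skills in an MDP with $n$ states. For their worst-case KL adaptation cost, no guarantee is possible: for every score and every number of learned skills, there is a seven-state MDP in which two skills have arbitrarily small cost and a maximizer of the score has arbitrarily large cost. For the projected Wasserstein cost, which equals worst-case regret, we find the exact limit. With a number of skills independent of the target accuracy $\varepsilon$, the infimum of the achievable approximation factors is $n-3$, for every ground metric, every $n\ge5$ and all large $k$. Every factor strictly between $1$ and $n-3$ takes $\Theta(\log\log(1/\varepsilon))$ skills. In large state spaces, factors between $1$ and $2$ take $\tilde\Theta(kn)$ skills already at accuracy of order $1/n$.

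## 1 Introduction

Unsupervised reinforcement learning pretrains a set of skills without rewards, so that a later task can start from one of them. The usual approach is to write down a measure of how diverse or distinguishable the skills are and to maximize it. Eysenbach et al. (2022) analyzed the most common measure, the mutual information between skill and state, and showed that it can miss optimal skills.

Yang et al. (2024) asked which properties of learned skills make adaptation cheap, and which metrics capture them. They introduced the metric LSEPIN and connected it to a **W**orst-case **A**daptation **C**ost (**WAC**) defined by KL divergence. They also introduced WSEP, the sum of pairwise Wasserstein distances, and PWSEP, which repeatedly adds the skill farthest from the convex hull of the earlier ones. PWSEP recovers every optimal skill if it is given one skill for each vertex of the occupancy polytope.

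These results do not show that a limited number of learned skills competes with the best small skill set. One might expect a better metric to supply such a guarantee. However, a metric depends only on the skills it scores, while the adaptation cost also depends on the behaviors that were left out.

In this work, we measure the price of that restriction. We allow an arbitrary function of the skills' state distributions, maximize it exactly, and give it more skills than its competitor. Our lower bounds therefore owe nothing to exploration, estimation or computation.

Our contributions are the following:

1. **No metric controls WAC.** This holds with seven states, against two skills, for any number of learned skills.
2. **For the projected Wasserstein cost, the threshold is exactly $n-3$.** We construct metrics that come arbitrarily close to this factor with a budget independent of the accuracy, and we prove that no metric beats it.
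3. **Beating the threshold has a tight price.** It is $\Theta(\log\log(1/\varepsilon))$ skills for fixed $n$. For large $n$ and factors between $1$ and $2$, it is $\tilde\Theta(n)$ times as many skills as the competitor, even at accuracy of order $1/n$.

Appendix A summarizes the bounds, Appendix B answers questions about their scope, and Appendices C–F contain the proofs.

## 2 Preliminaries

We consider finite reward-free MDPs on a state set $\mathcal S$ with $|\mathcal S|=n$ and a fixed discount $\gamma\in(0,1)$. Let $\Delta$ be the simplex of distributions on $\mathcal S$, and let $e_i$ be the point mass at state $i$. We identify a skill with its discounted state occupancy measure. The feasible occupancies of an MDP form a polytope $\mathcal C\subseteq\Delta$, and a state reward $r$ gives the occupancy $x$ the return $\langle r,x\rangle$.

### 2.1 Skill metrics

**Definition 2.1.** A *skill metric with budget $K$* is a function $F$ from $\Delta^K$ to a totally ordered set that attains a maximum on $\mathcal C^K$ for every feasible polytope $\mathcal C$. A tuple $Z\in\mathcal C^K$ attaining it is a *maximizer of $F$ on $\mathcal C$*.

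No continuity, symmetry or computability is assumed. Examples include $I(S;Z)$ and LSEPIN, with a fixed or an optimized skill prior, as well as WSEP and weighted or lexicographic combinations of these. PWSEP with a fixed initial reference distribution is also covered. Take $F$ to be the lexicographically ordered list of its successive projected distances; every maximizer is then a run of PWSEP.

### 2.2 Adaptation costs

Following Yang et al. (2024), let $p^r$ be an optimal feasible occupancy for $r$, and define
$$\mathrm{WAC}(Z;\mathcal C)=\sup_r\min_{z\in Z}D_{\rm KL}(z\,\|\,p^r).$$
Our results hold however ties in the choice of $p^r$ are resolved.

For the second cost, fix a metric $w\le1$ on $\mathcal S$ and let $W$ be its 1-Wasserstein distance. The *unit cost*, $w(i,j)=1$ for $i\ne j$, gives total variation. Let $\mathcal R$ be the $(n-1)$-dimensional polytope of 1-Lipschitz rewards that vanish at one fixed state, and let $V_Z(r)=\max_{z\in Z}\langle r,z\rangle$. Kantorovich duality and the minimax theorem give
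$$\mathrm{Reg}(Z;\mathcal C):=\max_{x\in\mathcal C}W(x,\operatorname{conv}Z)=\max_{r\in\mathcal R}\big[V_{\mathcal C}(r)-V_Z(r)\big].\tag{1}$$
The middle expression is the projected distance maximized by an iteration of PWSEP. The last is the worst-case regret of running the best learned skill.

**Definition 2.2.** A skill metric is *$(k,\varepsilon,\alpha)$-competitive* if, in every MDP on $\mathcal S$ where some $k$ skills have $\mathrm{Reg}\le\varepsilon$, all its maximizers have $\mathrm{Reg}\le\alpha\varepsilon$. We write $K^*(k,\varepsilon,\alpha)$ for the least budget of such a metric.

The metric may depend on $n,w,\gamma,k,\varepsilon$ and $\alpha$. It may not depend on the dynamics.

## 3 Theoretical results

Informally, our results rest on three points.

1. A maximizer on a large polytope remains a maximizer on every smaller polytope that contains it. A metric therefore imposes one ranking of skill sets on all MDPs.
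2. Adaptation cost can rank skill sets cyclically. Each set nearly covers its predecessors and contains a skill that they do not cover.
3. For KL divergence, the resulting gap is unbounded. For Wasserstein distance, each further state adds exactly one to it.

### 3.1 How a Condorcet cycle defeats every metric

Fix $d\ge3$ and call the elements of $\mathbb Z_d^m$ *labels*. For $i\in\mathbb Z_d$, define the $i$th *rank* of a label $t$ by
$$\rho_i(t)=\sum_{j=1}^m\big((t_j-i)\bmod d\big)\,d^{\,m-j}\in\{0,\dots,d^m-1\}.$$
We say that $t$ *outranks* $s$ if $\rho_i(t)>\rho_i(s)$ for all but one $i$. For $m=1$, the ranks are the $d$ cyclic orders of Condorcet's paradox.

**Lemma 3.1.** *Let $F$ have budget $K$, and let $m=nK$. Assign to each label $s$ a finite nonempty set $G_s\subseteq\Delta$. Suppose that $\mathcal C_T=\operatorname{conv}\bigcup_{s\in T}G_s$ is feasible for every nonempty set $T$ of labels. Then there are a nonempty $T$ with $|T|\le m$, a label $t$ that outranks every member of $T$, and a maximizer $Z$ of $F$ on $\mathcal C_{T\cup\{t\}}$ whose skills all lie in $\mathcal C_T$.*

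Thus every metric can be made to ignore the top label. The proof, in Appendix C, uses the bounded time-stamps of Israeli and Li (1993). It remains to design sets $G_t$ for which ignoring the top label is expensive.

### 3.2 How far a metric can control WAC

**Theorem 3.2.** *Let $n=7$. For every $K$, every skill metric $F$ with budget $K$, and all $\varepsilon,M>0$, there is an MDP in which two skills have $\mathrm{WAC}\le\varepsilon$ and a maximizer of $F$ has $\mathrm{WAC}\ge M$.*

The proof is in Appendix D.1. Yang et al. give upper bounds on WAC for maximizers of mutual information and relate these bounds to LSEPIN. Theorem 3.2 shows that no such bound can become a guarantee relative to the best skill set, either for LSEPIN or for any replacement.

**Remark 3.2.1.** Two skills cannot be replaced by one. With budget $n+1$, first minimize $\sum_i m_i$, where $m_i=\min_{z\in Z}z(i)$. Subject to this, minimize $\min_{z\in Z}\sum_i z(i)\ln(1/m_i)$. The first stage makes $m_i=\min_{p\in\mathcal C}p(i)$, so the second quantity bounds WAC. Each $m_i$ is attained at a vertex. Hence a single skill $y$ with $\mathrm{WAC}\le\varepsilon$ satisfies $y(i)\ln(1/m_i)\le\varepsilon+\ln n$ for every $i$, and every maximizer then has $\mathrm{WAC}\le n(\varepsilon+\ln n)$.

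### 3.3 Skill metrics under Wasserstein distance

#### 3.3.1 The exact threshold

Yang et al. moved to Wasserstein distance for its better geometry. For the projected cost (1), a finite guarantee does become possible, and we can identify the best one.

**Theorem 3.3.** *Let $n\ge5$, and let $w$ be any ground metric.*

*(a) For all $k\ge1$, $\varepsilon>0$ and $\eta\in(0,1]$,*
$$K^*(k,\varepsilon,n-3+\eta)\le(k+n)^{O(n^4)}/\eta .$$

*(b) If $k\ge2^{n-2}+n-2$ and $\alpha<n-3$, then $K^*(k,\varepsilon,\alpha)\to\infty$ as $\varepsilon\to0$.*

*Consequently, for every $k\ge2^{n-2}+n-2$,*
$$\inf\Big\{\alpha:\ \sup_{\varepsilon>0}K^*(k,\varepsilon,\alpha)<\infty\Big\}=n-3 .$$

For intuition about (b), consider a rest state, a goal state and $d=n-2$ toll states. A skill earns one unit of goal probability for each toll it pays, and a higher rank makes the corresponding toll much cheaper. The top label imitates any earlier label by skipping one toll, which loses one unit. At the top label's prices, an earlier label can afford only one toll, so it loses $d-1=n-3$ units.

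For (a), we select skills whose feasibility restricts what the rest of the polytope can be. An induction over simplices of rewards loses one unit per dimension, which gives the factor $n-2$. A second pass saves one more unit. The proofs are in Appendices D.2 and E.

#### 3.3.2 How many skills it takes to beat the threshold

**Theorem 3.4.** *Fix $n\ge5$, a ground metric $w$, $k\ge2^{n-2}+n-2$ and $1<\alpha<n-3$. Then, as $\varepsilon\to0$,*
$$K^*(k,\varepsilon,\alpha)=\Theta\big(\log\log(1/\varepsilon)\big).$$

The constants depend on the fixed parameters. The lower bound is proved in Appendix D.2 and the upper bound in Appendix F.

#### 3.3.3 How the number of states affects the budget

The lower bound of Theorem 3.4 is large only at very high accuracy. With many states, a substantial gap appears much earlier.

**Theorem 3.5.**

*(a) For every ground metric, every fixed $\alpha>1$ and all $\varepsilon\le1/2$, we have $K^*(k,\varepsilon,\alpha)=O(kn\log(1/\varepsilon))$.*

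*(b) Use the unit cost, and fix an integer $L\ge2$ and $\alpha<L$. There is $c>0$ such that, for all large $n$, all $2n\le k\le n^2$ and all $\varepsilon\le c/n$,*
$$K^*(k,\varepsilon,\alpha)\ge c\,k\,(n/\ln n)^{1/(L-1)}.$$

Take $1<\alpha<2$, $\varepsilon=c/n$ and $k$ in this range. The best metric then needs between $\Omega(n/\log n)$ and $O(n\log n)$ times as many skills as its competitor. The proofs are in Appendices D.3 and F.

## 4 Related work

Eysenbach et al. (2022) and Yang et al. (2024) developed the polytope view of skill learning used here. Modirshanechi et al. (2026) relate mutual information objectives to goal-conditioned performance. Ji et al. (2026) show that empowerment lower-bounds adaptation under an isotropic reward prior and can fail to do so in other settings. These works analyze particular objectives. We know of no earlier bound on adaptation cost that applies to all objectives.

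In computational geometry, a set with $\mathrm{Reg}\le\varepsilon$ is an $\varepsilon$-hull. Blum, Har-Peled and Raichel (2016) compute Euclidean $\varepsilon$-hulls of competitive size from the full input and analyze the greedy rule that PWSEP also uses. Daskalakis et al. (2010) analyze the related planar Chord algorithm and prove an $\Omega(\log\log(1/\varepsilon))$ lower bound on the competitive ratio in *oracle calls*.

The closest lower bound is that of Blum, Braverman, Kumar, Lang and Yang (2017). In dimension at least three, they show that no one-pass streaming algorithm maintains an $\alpha\varepsilon$-hull of size bounded in terms of the optimum and the dimension, for any $\alpha$. A streaming algorithm loses discarded points permanently, whereas a maximizer ranges over the entire polytope. Their bound does not transfer to our setting, where Theorem 3.3 gives a finite factor.

In multiobjective optimization, scores of this kind are called unary quality indicators. Zitzler et al. (2003) study which dominance relations they can detect, and Bringmann and Friedrich (2013) study the approximation quality of the hypervolume indicator.

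Several of our tools are borrowed. The labels and their extension property come from the time-stamp construction of Israeli and Li (1993), with a longer cycle in place of the triangle. Theorem 3.5(b) follows the pattern of tournaments in which every small set is dominated (Erdős, 1963). Lemma E.1 adapts the peeling argument of recursive and preference-based teaching (Zilles et al., 2011; Gao et al., 2017), and Lemma F.1 combines halving (Littlestone, 1988) with greedy covering. Our contribution is the occupancy constructions, the induction in Lemma E.2, and the matching bounds that result.

## 5 Conclusion

We studied the best adaptation guarantee available to a score that sees only the learned skills. For WAC there is none. For worst-case Wasserstein regret, the threshold is $n-3$, and we determined the order of the budget needed to go below it. Our optimal metrics are tuned to the target accuracy and are not claimed to be efficiently computable. We leave open whether one metric can approach the threshold at all accuracies simultaneously, and whether randomizing the metric helps.

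## A Summary of the bounds

| Cost | Regime | Factor $\alpha$ | Budget of the best metric |
|---|---|---|---|
| WAC | $n=7$, $k=2$ | any | no finite budget suffices |
| Reg | fixed $n\ge5$ and $k$ | $\alpha>n-3$ | $O(1)$ |
| Reg | fixed $n\ge5$ and $k\ge2^{n-2}+n-2$ | $1<\alpha<n-3$ | $\Theta(\log\log(1/\varepsilon))$ |
| Reg, unit cost | $2n\le k\le n^2$, $\varepsilon=c/n$ | $1<\alpha<2$ | $\tilde\Theta(kn)$ |

## B Frequently asked questions

### B.1 Do the lower bounds only exploit ties?

No. A fixed tie-breaking rule can be included in $F$. For example, append the coordinates of $Z$ lexicographically to a continuous score. The maximizer is then unique, and the lower bounds apply to it.

### B.2 Does it matter that the task is worst-case?

Yes. For a known prior on $\mathcal R$, the metric $\mathbb E_r V_Z(r)$ minimizes expected regret exactly, because $\mathbb E_rV_{\mathcal C}(r)$ does not depend on $Z$.

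### B.3 Do the examples need rare transitions?

The construction for Theorem 3.2 uses extremely small probabilities, to which KL divergence is sensitive. The one for Theorem 3.3(b) uses probabilities that are doubly exponentially small in $K$. Theorem 3.5(b) holds at accuracy of order $1/n$ and uses polynomially many actions.

## C Proof of Lemma 3.1

Write $s\to t$ if $s\neq t$ and $t_j=s_j+1$ in $\mathbb Z_d$ at the first position $j$ where the labels differ. In that case $(t_j-i)\bmod d$ exceeds $(s_j-i)\bmod d$ unless $i=t_j$. Thus $s\to t$ implies that $t$ outranks $s$.

A *chain* is a set of labels that can be listed as $s^1,\dots,s^q$ with $s^a\to s^b$ whenever $a<b$. Subsets of chains are chains.

We claim that for every chain in $\mathbb Z_d^m$ with $q\le m$ members, some label $t$ satisfies $s\to t$ for all members $s$. This is trivial for $q=0$, which includes the case $m=0$. Otherwise, let $c$ be the first digit of $s^1$. Every member begins with $c$ or $c+1$.

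- If all members begin with $c$, take any $t$ beginning with $c+1$.
- If not, at most $m-1$ members begin with $c+1$, and their tails form a chain in $\mathbb Z_d^{m-1}$. Induction on $m$ supplies a label $t'$ for these tails, and $t=(c+1,t')$ works.

There are finitely many chains. Choose a nonempty chain $T_0$ and $Z\in\mathcal C_{T_0}^K$ that maximize $F(Z)$ over all such pairs. By Carathéodory's theorem, each skill in $Z$ is a convex combination of at most $n$ points of $\bigcup_{s\in T_0}G_s$. Hence $Z\in\mathcal C_T^K$ for a nonempty $T\subseteq T_0$ with $|T|\le nK=m$.

Take $t$ from the claim applied to $T$. Then $T\cup\{t\}$ is a chain, so $Z$ is a maximizer on $\mathcal C_{T\cup\{t\}}$. ∎

## D Proofs of the lower bounds

We first realize polytopes by MDPs. Given distributions $p_1,\dots,p_A$, let action $a$ draw the next state from $p_a$, whatever the current state. At every positive time, the state distribution lies in $P=\operatorname{conv}\{p_1,\dots,p_A\}$, and state-independent policies attain every point of $P$. With initial distribution $p_0$, the feasible polytope is therefore $(1-\gamma)p_0+\gamma P$. This has two consequences.

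- For any state $o$, every polytope whose points satisfy $p(o)\ge1-\gamma$ is feasible, using $p_0=e_o$.
- The map $x\mapsto(1-\gamma)p_0+\gamma x$ multiplies Wasserstein costs by $\gamma$. After composing $F$ with this map and replacing $\varepsilon$ by $\varepsilon/\gamma$, we may treat every polytope in $\Delta$ as feasible. We do so in D.2 and D.3.

### D.1 Proof of Theorem 3.2

**Construction.** The states are $o,0,1,2,3,0',1'$. Put $I_0=\{0,1\}$, $I_1=\{2,3\}$, $d=4$, $m=7K$ and $N=4^m$. Choose $\Lambda\ge\max\{2,\ M+\ln7,\ 4/\varepsilon\}$. Then choose $0<\mu\le\gamma/6$ so small that
$$5e^{-1/(\Lambda\mu)}\le\mu\Lambda^{-2N},\qquad \ln\frac1{1-6\mu}+2\mu\ln2\le\frac\varepsilon2 .$$
Set $u_i(t)=\mu\Lambda^{-2\rho_i(t)}$. Define a decreasing sequence by $\tau_0=\mu$ and $\tau_{j+1}=e^{-\Lambda/\tau_j}$.

Each label has three generators, $G_t=\{y_t^0,y_t^1,v_t\}$, given by
$$y_t^b(i)=u_i(t)\ \ (i\in I_b),\qquad v_t(i)=e^{-1/(\Lambda u_i(t))}\ \ (0\le i\le3),\qquad v_t(i')=\tau_{\rho_i(t)}\ \ (i=0,1).$$
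Unlisted states other than $o$ have mass zero, and $o$ receives the remaining mass. The choice of $\mu$ gives, for all labels $s,t$ and $0\le i\le3$,
$$v_t(i)\le u_i(s)/5.\tag{2}$$
Every generator has mass at least $1-6\mu\ge1-\gamma$ at $o$, so all the polytopes $\mathcal C_T$ are feasible. Take $T,t,Z$ from Lemma 3.1, and let $\mathcal C=\mathcal C_{T\cup\{t\}}$.

**Two skills suffice.** We assign each generator $p$ of $\mathcal C$ a side $b\in\{0,1\}$ such that $p(i)\ge v_t(i)$ for both $i\in I_b$. For $y_s^b$, side $b$ works by (2). For $v_s$, one of the two sides has $\rho_i(t)\ge\rho_i(s)$ at both indices, and that side works.

Write any $p\in\mathcal C$ as a mixture of generators. Some side $b$ has total weight at least $1/2$, so $p(i)\ge v_t(i)/2$ on $I_b$. Bounding KL divergence by cross-entropy,
$$D_{\rm KL}(y_t^b\|p)\le\ln\frac1{1-6\mu}+\sum_{i\in I_b}u_i(t)\ln\frac2{v_t(i)}\le\frac\varepsilon2+\frac2\Lambda\le\varepsilon .$$
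Thus $\{y_t^0,y_t^1\}$ has $\mathrm{WAC}\le\varepsilon$.

**The point $v_t$ is the unique optimum of a task.** Let $r(i)=-1/v_t(i)$ for $0\le i\le3$, and let $r=0$ elsewhere. The return of $v_t$ is $-4$. By (2), every $y_s^b$ has return at most $-10$. For $s\in T$, choose $i$ with $\rho_i(t)>\rho_i(s)$. Then $v_t(i)\le v_s(i)^2$, so $v_s$ has return at most $-1/v_s(i)\le-5$.

**The maximizer is far from $v_t$.** Let $s\in T$. Each $I_b$ contains an index $i$ with $\rho_i(t)>\rho_i(s)$, and for this index
$$y_s^b(i)\ln\frac1{v_t(i)}=\frac{u_i(s)}{\Lambda u_i(t)}\ge\Lambda .$$
For such an index in $I_0$, we also have
$$v_s(i')\ln\frac1{v_t(i')}\ge\tau_{\rho_i(s)}\ln\frac1{\tau_{\rho_i(s)+1}}=\Lambda .$$
The cross-entropy $\sum_jz(j)\ln(1/v_t(j))$ is linear in $z$ and has nonnegative terms. It is therefore at least $\Lambda$ throughout $\mathcal C_T$. Every $z\in Z$ satisfies $D_{\rm KL}(z\|v_t)\ge\Lambda-\ln7\ge M$. ∎

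### D.2 Proof of Theorem 3.3(b) and the lower bound in Theorem 3.4

**Construction.** Let $o,g$ be a closest pair of distinct states, and put $w_0=w(o,g)$. Index the other $d=n-2$ states by $\mathbb Z_d$. For $x\in\mathbb R_{\ge0}^d$ and $h\in[0,1]$, define
$$Q(x,h)=(1-h)e_o+he_g+\sum_ix_ie_i,\qquad q(x,h)=\frac{Q(x,h)}{1+\|x\|_1}\in\Delta .$$
Two facts follow directly.

- **(Q1)** If $x'\ge x$ coordinatewise, then $q(x',h)$ is a convex combination of $q(x,h)$ and the $e_i$, $i\in\mathbb Z_d$.
- **(Q2)** $W(q(x,h),q(x,h'))\le w_0|h-h'|$.

Since $\alpha<d-1$, we can fix $0<\theta\le1/d$ with
$$\frac1{1+\theta}\Big(\frac{d(1-\sqrt\theta)}{1+d\theta}-1\Big)>\alpha .\tag{3}$$
We show that no metric with budget $K$ is $(k,\varepsilon,\alpha)$-competitive when
$$\varepsilon\le w_0\,\theta^{\,d^{nK}+1}.\tag{4}$$
This gives $K^*=\Omega(\log\log(1/\varepsilon))$, which proves both statements.

Let $m=nK$ and $\kappa=\varepsilon/w_0$. For a label $t$ and $A\subseteq\mathbb Z_d$, put $a_i(t)=\theta^{1+\rho_i(t)}$. Let $a_A(t)$ be the vector equal to $a_i(t)$ on $A$ and zero elsewhere. Define
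$$p(t,A)=q\big(a_A(t),\kappa|A|\big),\qquad G_t=\{e_i:i\in\mathbb Z_d\}\cup\{p(t,A):A\subseteq\mathbb Z_d\}.$$
These are distributions because $\kappa d\le1$, and $|G_t|\le2^d+d\le k$. Take $T,t,Z$ from Lemma 3.1, and let $\mathcal C=\mathcal C_{T\cup\{t\}}$.

**The set $G_t$ has regret at most $\varepsilon$.** Distance to a convex set is a convex function, so it suffices to check each $p(s,A)$ with $s\in T$. Obtain $A'$ from $A$ by deleting the index, if present, at which $\rho_i(t)>\rho_i(s)$ fails. Then $a_{A'}(t)\le a_A(s)$. By (Q1), the point $q(a_A(s),\kappa|A'|)$ lies in $\operatorname{conv}G_t$. By (Q2), it is within $w_0\kappa=\varepsilon$ of $p(s,A)$.

**The maximizer has regret above $\alpha\varepsilon$.** Define
$$r(o)=0,\qquad r(g)=w_0,\qquad r(i)=-\varepsilon\sqrt\theta/a_i(t).$$
Since $a_i(t)\ge\theta^{d^m}$, condition (4) puts all values of $r$ in $[-\theta w_0,w_0]$. Distinct states are at distance at least $w_0$, so $r/(1+\theta)$ is 1-Lipschitz. For every label $s$,
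$$\langle r,p(s,A)\rangle=\frac{\varepsilon}{1+\|a_A(s)\|_1}\sum_{i\in A}\Big(1-\sqrt\theta\,\frac{a_i(s)}{a_i(t)}\Big).$$
If $s\in T$, then $a_i(s)/a_i(t)\ge1/\theta$ for all but one $i$. At most one summand is positive, and the return is at most $\varepsilon$. The points $e_i$ have negative return. Therefore $V_Z(r)\le\varepsilon$.

The point $p(t,\mathbb Z_d)\in\mathcal C$ has return at least $\varepsilon d(1-\sqrt\theta)/(1+d\theta)$. By (1) and (3), $\mathrm{Reg}(Z;\mathcal C)>\alpha\varepsilon$. ∎

### D.3 Proof of Theorem 3.5(b)

**Parameters.** Use $Q$ and $q$ from D.2, with $d=n-2$ and $w_0=1$. Fix $\theta\in(0,1)$ such that $L/((1+\theta L)(1+\theta)^2)>\alpha$. Let $F$ have budget $K\le ck(n/\ln n)^{1/(L-1)}$, and put
$$a=\frac\theta d,\quad \kappa=\frac{\varepsilon}{1+\theta L},\quad k'=\Big\lfloor\frac k{2L}\Big\rfloor,\quad \Gamma=\Big\lceil\frac K{k'}\Big\rceil,\quad b=\lfloor8\ln(KL)\rfloor+1,\quad \sigma_j=b\Big(\frac\Gamma\theta\Big)^{L-j}.$$
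For fixed $c\le1$ and large $n$, we have $b\le32\ln n$ and $\Gamma\le5Lc(n/\ln n)^{1/(L-1)}$. Choosing $c$ small therefore ensures
$$\sigma_1\le d/2,\qquad \varepsilon\le\theta^2/(4Ld).$$

**Construction.** For $1\le j\le L$, let
$$D_j=\Big\{f\in[0,1]^d:\sum_i(1-f_i)\le\sigma_j\Big\},\qquad P_j=\{q(af,\kappa j):f\in D_j\}.$$
Each $P_j$ is a polytope, since it is the image of one under a projective map with positive denominator. Call $e_o$ and the $e_i$, $i\in\mathbb Z_d$, *base points*. Let $P$ be the convex hull of the base points and all the $P_j$, and let $Z$ be a maximizer of $F$ on $P$.

Each $z\in Z$ is a convex combination of base points and one point $q(af^{z,j},\kappa j)$ from each $P_j$. Call these $KL$ points *components*.

**A task that $Z$ misses.** Each $f^{z,j}$ has average entry at least $1/2$. Let $\nu$ be the empirical distribution of $b$ independent uniform indices. Hoeffding's inequality gives $\Pr[\langle\nu,f^{z,j}\rangle<1/4]\le e^{-b/8}<1/(KL)$. We can therefore fix $\nu$ with $\langle\nu,f^{z,j}\rangle\ge1/4$ for all components.

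Let $A$ be the complement of the support of $\nu$. Then $v=q(a\mathbf 1_A,\kappa L)$ lies in $P_L$. Set
$$r(o)=0,\qquad r(g)=1,\qquad r(i)=-4\kappa L\nu_i/a.$$
The values of $r$ lie in $[-\theta,1]$. Every component and base point has nonpositive return, while $v$ has return at least $\kappa L/(1+\theta)$. Hence
$$W(v,\operatorname{conv}Z)\ge\kappa L/(1+\theta)^2>\alpha\varepsilon.$$

**A competitor with at most $k$ skills.** By (Q1) and (Q2), components with $j=1$ are within $\kappa\le\varepsilon$ of the hull of the base points.

For each $j\ge2$, split the $K$ vectors $f^{z,j}$ into at most $k'$ groups of size at most $\Gamma$. Each vector has at most $\sigma_j/\theta$ entries below $1-\theta$. For a group, let $B$ be the set of indices at which all its vectors are at least $1-\theta$. The complement of $B$ has size at most $\Gamma\sigma_j/\theta=\sigma_{j-1}$, so
$$y=q(a\mathbf 1_B,\kappa(j-1))\in P_{j-1}.$$
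For each $f$ in the group,
$$Q\big(af,(1-\theta)\kappa(j-1)\big)=(1-\theta)Q\big(a\mathbf 1_B,\kappa(j-1)\big)+\theta e_o+\sum_ia\big(f_i-(1-\theta)\mathbf 1_B(i)\big)e_i .$$
All coefficients are nonnegative, so the normalized left side lies in the hull of $y$ and the base points. By (Q2), it is within $\kappa(1+\theta(j-1))\le\varepsilon$ of the component $q(af,\kappa j)$.

Let $Y$ consist of the base points, $v$, and one point $y$ for each group. Then $|Y|\le n+Lk'\le k$. Let $\mathcal C$ be the convex hull of $Y$ and the components, so that $\mathrm{Reg}(Y;\mathcal C)\le\varepsilon$. Since $Z\subseteq\mathcal C\subseteq P$, the tuple $Z$ is a maximizer on $\mathcal C$. Since $v\in\mathcal C$, its regret exceeds $\alpha\varepsilon$. ∎

## E Proof of Theorem 3.3(a)

### E.1 From finite families to a skill metric

Fix $k$. A nonempty compact set $E\subseteq\Delta$ is *$\varepsilon$-admissible* if some $Y_E\in E^k$ has $\mathrm{Reg}(Y_E;E)\le\varepsilon$, where (1) is used also for nonconvex sets. A finite nonempty set $Z$ *pins* a family within $\zeta$ if some member contains $Z$ and every member $E$ containing $Z$ has $\mathrm{Reg}(Z;E)\le\zeta$.

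**Lemma E.1.** *Let $X\subseteq\Delta$ be a finite $\xi$-net for $W$, and put $\varepsilon'=\varepsilon+2\xi$.*

*(i) Suppose every nonempty family of $\varepsilon'$-admissible subsets of $X$ can be pinned within $\zeta$ by at most $B$ points. Then there is a skill metric with budget $B$ whose maximizers have regret at most $\zeta+2\xi$ on every $\varepsilon$-admissible polytope.*

*(ii) If the hypothesis instead holds for all finite nonempty families of $\varepsilon'$-admissible polytopes, the conclusion holds with budget $nB$.*

*Proof.* (i) Start with the family of all $\varepsilon'$-admissible subsets of $X$. At step $j$, choose a set $D_j$ of at most $B$ points that pins the current family, and remove all members containing $D_j$. Each step removes a member, so the process ends.

Fix a map $\pi:\Delta\to X$ that moves each point by at most $\xi$. Define
$$F(Z)=-\min\{j:D_j\subseteq\pi(Z)\},$$
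with value $-\infty$ if there is no such $j$. This function takes finitely many values, so it is a skill metric.

If $\mathcal C$ is $\varepsilon$-admissible, then $\pi(\mathcal C)$ is $\varepsilon'$-admissible. It is removed at the least $j$ with $D_j\subseteq\pi(\mathcal C)$, and so $\mathrm{Reg}(D_j;\pi(\mathcal C))\le\zeta$. The maximum of $F$ on $\mathcal C^B$ is $-j$. Every maximizer thus has $D_j\subseteq\pi(Z)$, and its regret is at most $\xi+\zeta+\xi$.

(ii) Given a family of admissible subsets of $X$, pin their convex hulls by a set $Z$. Then $Z\subseteq\operatorname{conv}E$ for some member $E$. Carathéodory's theorem gives $D\subseteq E$ with $|D|\le nB$ and $Z\subseteq\operatorname{conv}D$. This set $D$ pins the original family, so (i) applies. ∎

In particular, pinning within $\zeta=\alpha_0\varepsilon'$ yields any factor $\alpha>\alpha_0$, by taking $\xi=(\alpha-\alpha_0)\varepsilon/(2\alpha_0+2)$.

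We build pinning sets one point at a time, and from now on write $\varepsilon$ for the admissibility parameter. Start with a finite nonempty family of $\varepsilon$-admissible sets, and let $U$ always denote the union of the members that remain. To *hold* a point $x\in U$ is to record it and discard all members that do not contain it. The family stays nonempty, $U$ stays compact and can only shrink, and every remaining member contains all held points.

### E.2 One unit of regret per dimension

In E.2 and E.3, the members are polytopes and $d=n-2$. A *region* $H$ is given by $\ell\ge0$ constraints $\langle r_i,x\rangle\ge b_i$ with $r_i\in\mathcal R$. Write $H^{+j}$ for the region obtained by lowering every $b_i$ by $j\varepsilon$.

**Lemma E.2.** *Let $R=\operatorname{conv}\{u_0,\dots,u_j\}\subseteq\mathcal R$, and let $H$ have $\ell$ constraints, where $\ell+j\le d$. By holding at most $(k+n)^{(n+1)j}$ further points, we can ensure:*

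$(\ast)$ *For all $x\in U\cap H$ and $r\in R$, some held point $z\in H^{+j}$ satisfies $\langle r,x-z\rangle\le j\varepsilon$.*

Once $(\ast)$ is true, it stays true when more points are held.

*Proof.* We use induction on $j$. For $j=0$, hold a maximizer of $u_0$ on $U\cap H$ if this set is nonempty.

Let $j\ge1$. Call a pair $(x,r)$ *bad* if it violates $(\ast)$. While a bad pair exists, perform the following round, numbered $t$.

1. Choose a reward $r_t$ that occurs in a bad pair. Let $x_t$ maximize $r_t$ on $U\cap H$, and put $b_t=\langle r_t,x_t\rangle$. The pair $(x_t,r_t)$ is bad as well. Hold $x_t$.
2. Let $H_t=H^{+1}\cap\{x:\langle r_t,x\rangle\ge b_t-\varepsilon\}$. Apply the induction hypothesis to $H_t$ and each of the $j+1$ hulls obtained by omitting one $u_i$.

*Claim.* After round $t$, let $\mathcal C$ be a remaining member, $x\in\mathcal C\cap H$ and $r\in R$. If some $y\in\mathcal C\cap H_t$ satisfies $\langle r,x-y\rangle\le\varepsilon$, then $(x,r)$ is not bad.

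To prove the claim, write $r=\lambda r_t+(1-\lambda)r'$, where $\lambda\in[0,1]$ and $r'$ lies in one of the smaller hulls. This is possible by subtracting from the convex coefficients of $r$ the largest multiple of those of $r_t$ that leaves them nonnegative. Note that every $z\in H_t^{+(j-1)}$ lies in $H^{+j}$ and satisfies $\langle r_t,z\rangle\ge b_t-j\varepsilon$. Also $\langle r_t,x\rangle\le b_t$, since $U$ has only shrunk.

*Case 1: $\langle r_t,x\rangle\ge b_t-\varepsilon$.* Then $x\in H_t$. Step 2 provides a held $z\in H_t^{+(j-1)}$ with $\langle r',x-z\rangle\le(j-1)\varepsilon$. Since $\langle r_t,x-z\rangle\le j\varepsilon$, we get $\langle r,x-z\rangle\le j\varepsilon$.

*Case 2: $\langle r_t,x\rangle<b_t-\varepsilon$.* Choose $\bar x$ on the segment from $x$ to $y$ with $\langle r_t,\bar x\rangle=b_t-\varepsilon$. By convexity, $\bar x\in\mathcal C\cap H_t$ and $\langle r,x-\bar x\rangle\le\varepsilon$. Step 2 provides a held $z\in H_t^{+(j-1)}$ with $\langle r',\bar x-z\rangle\le(j-1)\varepsilon$. We also have $\langle r_t,\bar x-z\rangle\le(j-1)\varepsilon$. Hence $\langle r,x-z\rangle\le j\varepsilon$. This proves the claim.

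Now suppose that $T$ rounds have been completed. Take a remaining member $\mathcal C$, and let $P=\operatorname{conv}(Y_{\mathcal C})\cap H^{+1}$. Each $x_t$ lies in $\mathcal C\cap H$, so a point of $\operatorname{conv}Y_{\mathcal C}$ within $\varepsilon$ of it lies in $P$. Thus some vertex $y_t$ of $P$ satisfies $\langle r_t,x_t-y_t\rangle\le\varepsilon$. In particular, $y_t\in\mathcal C\cap H_t$.

If $y_t=y_{t'}$ with $t<t'$, the claim shows that $(x_{t'},r_{t'})$ was not bad after round $t$. This contradicts its later selection. So $T$ is at most the number of vertices of $P$.

Using convex coefficients and slack variables, $P$ is a linear image of a polytope with $k+\ell$ nonnegative variables and $\ell+1$ independent equations. It therefore has at most $\binom{k+\ell}{\ell+1}\le(k+n)^n$ vertices. Each round holds at most $1+(j+1)(k+n)^{(n+1)(j-1)}$ points. Since $j+2\le n$, the stated bound follows. ∎

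### E.3 Saving the last unit

Let $\partial\mathcal R$ be the relative boundary of $\mathcal R$. By positive homogeneity, it suffices to bound regret for rewards in $\partial\mathcal R$.

For any finite nonempty $Z$, there is a list $\Sigma(Z)$ of at most $(n^2+|Z|)^{O(n^2)}$ tuples $(u_0,\dots,u_d)$ of rewards in $\mathcal R$ with the following properties:

- the list is closed under permuting the entries of a tuple;
- the hulls of the tuples cover $\partial\mathcal R$;
- $V_Z$ is affine on each hull.

To construct it, divide each of the at most $n^2$ facets of $\mathcal R$ into cells according to which point of $Z$ is best. Each cell has dimension at most $d$ and at most $(n^2+|Z|)^n$ vertices. List all $(d+1)$-tuples of vertices of a common cell, allowing repetitions. Their hulls cover the cell by Carathéodory's theorem.

**First pass.** Apply Lemma E.2, with no constraints and $j=d$, to each tuple in the list for an arbitrary singleton. This holds a set $Z_0$ of $(k+n)^{O(n^2)}$ points. Writing $V=V_{Z_0}$, we obtain
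$$\langle r,x\rangle-V(r)\le d\varepsilon\qquad(x\in U,\ r\in\mathcal R).\tag{5}$$

**Second pass.** Put $\eta'=\eta/2$. For every $(u_0,\dots,u_d)\in\Sigma(Z_0)$, consider the $O(n^2/\eta)$ numbers $b\in V(u_0)+\eta'\varepsilon\mathbb Z$ with
$$-(d^2+1)\varepsilon\le b-V(u_0)\le d\varepsilon .$$
For each, apply Lemma E.2 with
$$H=\{x:\langle u_0,x\rangle\ge b\},\qquad R=\operatorname{conv}\{u_1,\dots,u_d\},\qquad j=d-1 .$$
The total number of held points is at most $(k+n)^{O(n^4)}/\eta$.

Now let $x\in U$ and $r\in\partial\mathcal R$. If $\langle r,x\rangle\le V(r)$, a point of $Z_0$ already does as well as $x$. Otherwise, write $r=\sum_i\lambda_iu_i$ as a convex combination of a tuple in $\Sigma(Z_0)$ with $\lambda_0\ge1/(d+1)$. Put $g_i=\langle u_i,x\rangle-V(u_i)$. Since $V$ is affine on this hull, $\sum_i\lambda_ig_i>0$. By (5), every $g_i\le d\varepsilon$. Hence
$$g_0>-\frac{1-\lambda_0}{\lambda_0}\,d\varepsilon\ge-d^2\varepsilon .$$
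One of the numbers $b$ therefore satisfies $b\le\langle u_0,x\rangle<b+\eta'\varepsilon$.

Write $r=\lambda_0u_0+(1-\lambda_0)r'$ with $r'\in\operatorname{conv}\{u_1,\dots,u_d\}$. Lemma E.2 gives a held point $z$ with
$$\langle u_0,z\rangle\ge b-(d-1)\varepsilon,\qquad\langle r',x-z\rangle\le(d-1)\varepsilon .$$
It follows that $\langle r,x-z\rangle\le(d-1+\eta')\varepsilon$.

The held points thus pin the family within $(n-3+\eta/2)\varepsilon$. Lemma E.1(ii) completes the proof of Theorem 3.3(a). ∎

## F Proofs of the remaining upper bounds

The next lemma does not require the members to be convex.

**Lemma F.1.** *Let $Z_0$ be the set held so far, possibly empty, and let $U_0$ be the current union. Suppose $U_0$ is colored with $M$ colors so that the following holds. Whenever $x,x'\in U_0$ have the same color, $Y,Y'\in U_0^k$ have the same colors entry by entry, and $W(x,\operatorname{conv}Y)\le\varepsilon$, we have $W(x',\operatorname{conv}(Y'\cup Z_0))\le\zeta$. Then holding at most $k(2\log_2M+1)$ further points pins the family within $\zeta$.*

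*Proof.* Fix $Y_E$ for each member $E$. The *signature* of a $k$-tuple is its list of colors. A signature *covers* a color if some $Y\in U_0^k$ with that signature and some $x\in U_0$ with that color satisfy $W(x,\operatorname{conv}Y)\le\varepsilon$.

A signature is *live* if it is the signature of $Y_E$ for a remaining member $E$. A color is *live* if it occurs in $U$ and has not been marked. While a live color exists, perform one of two steps.

1. If some live color is covered by at most half of the live signatures, hold a point of that color. The signature of every remaining member covers this color, so the number of live signatures at least halves.
2. Otherwise, by averaging, some live signature covers more than half of the live colors. Hold the corresponding $Y_E$, and mark all colors that its signature covers.

Step 1 occurs at most $k\log_2M$ times, and step 2 at most $\log_2M+1$ times. At the end, every point of $U$ has a marked color. By hypothesis, it is within $\zeta$ of the hull of the held points. ∎

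### F.1 Proof of Theorem 3.5(a)

Put $\xi=(\alpha-1)\varepsilon/4$. The distance $W$ comes from a norm, and $\Delta$ has diameter at most $1$. The standard volume bound gives a $\xi$-net $X\subseteq\Delta$ with $|X|\le(1+2/\xi)^n$.

Give each point of $X$ its own color. Lemma F.1 pins any nonempty family of $(\varepsilon+2\xi)$-admissible subsets of $X$ within $\varepsilon+2\xi$, using $O(kn\log(1/\varepsilon))$ points. By Lemma E.1(i), a metric with this budget has regret at most $\varepsilon+4\xi=\alpha\varepsilon$. ∎

### F.2 Proof of the upper bound in Theorem 3.4

Fix $0<\eta<\min\{1,\alpha-1\}$ and put $\beta=\eta/(3d+4)$, where $d=n-2$. Given a finite nonempty family of $\varepsilon$-admissible polytopes, run the first pass of E.3. For $x$ in the resulting union $U_0$, define
$$c_x(r)=V(r)+(d+1)\varepsilon-\langle r,x\rangle .$$
By (5), $\varepsilon\le c_x(r)\le1+(d+1)\varepsilon$ on $\mathcal R$.

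Color $x$ by the list of integers $\lfloor\log_{1+\beta}(c_x(u)/\varepsilon)\rfloor$, where $u$ ranges over the rewards that appear in $\Sigma(Z_0)$. The number of these rewards is bounded independently of $\varepsilon$. Hence the number $M$ of colors satisfies $\log M=O(\log\log(1/\varepsilon))$.

The function $c_x$ is affine on the hull of each tuple in $\Sigma(Z_0)$. Points $x,x'$ of the same color therefore satisfy $c_x(r)\le(1+\beta)c_{x'}(r)$ for every $r\in\partial\mathcal R$.

We now verify the hypothesis of Lemma F.1 with $\zeta=(1+\eta)\varepsilon$. Let $x,x',Y,Y'$ be as in that lemma, and fix $r\in\partial\mathcal R$. If $\langle r,x'\rangle\le V(r)$, a point of $Z_0$ suffices. Otherwise $c_{x'}(r)<(d+1)\varepsilon$. Some entry $y$ of $Y$ has $c_y(r)\le c_x(r)+\varepsilon$. The corresponding entry $y'$ of $Y'$ satisfies
$$\langle r,x'-y'\rangle=c_{y'}(r)-c_{x'}(r)\le\big((1+\beta)^2-1\big)c_{x'}(r)+(1+\beta)\varepsilon\le\big(1+(3d+4)\beta\big)\varepsilon=\zeta .$$

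Thus $O(\log\log(1/\varepsilon))$ points pin the family within $(1+\eta)\varepsilon$. Since $1+\eta<\alpha$, Lemma E.1(ii) gives $K^*(k,\varepsilon,\alpha)=O(\log\log(1/\varepsilon))$. ∎
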